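# A Sharp Criterion for Covariance Equivalence in Nonstationary Partially Observed Causal Models with Dependent Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable causal discovery often rests on the constraints that a graph places on a covariance matrix. Dong et al. (2026) showed that nonstationary linear models have the same covariance set as homogeneous ones when, within each domain, all edge coefficients and noises are mutually independent. They conjectured that their model admits no further relaxation. We allow an arbitrary pattern of dependence among coefficients and noises. We give a graphical condition, checkable in polynomial time, that is necessary and sufficient for the two covariance sets to agree for every choice of observed variables. For every pattern, we also characterize the entailed vanishing partial correlations and construct a mixed graph whose covariance constraints remain valid. For an explicit class of patterns, which covers many models pooled over unknown domains, this graph gives all equality constraints.

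## 1. Introduction and Related Work

Covariance constraints can reveal causal relations among variables that are never measured. Vanishing partial correlations, tetrads and rank deficiencies all have graphical characterizations (Sullivant et al., 2010), and several discovery methods are built on them (Silva et al., 2006; Dong et al., 2024). The classical theory takes edge coefficients to be constants.

Dong et al. (2026) let the coefficients vary across and within domains. Their Theorem 1 states that the covariance matrices attainable within a domain are exactly those of the homogeneous model. Each coefficient and each noise must, however, be driven by its own independent random input. This excludes an unrecorded attribute that modifies two effects at once, and it generally requires the domain index to be observed. They conjecture that any relaxation of their functional form breaks the theorem, and they argue that independence between coefficients and noises is necessary.

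We settle this question for all relaxations in which coefficients and noises share random inputs. Our contributions are the following.

- We characterize the dependence patterns that preserve the covariance set (Theorem 1). This contains the theorem of Dong et al., disproves their conjecture, and locates the exact boundary.
- For every pattern, we give a sound and complete criterion for vanishing partial correlations (Theorem 3).
- For every pattern, we embed the covariance set in that of a homogeneous mixed graph. We give a condition under which the two have the same equality constraints, and hence the same rank constraints (Theorem 4 and Corollary 5).
- We determine exactly when domain labels can be discarded without changing the covariance set (Theorem 6).

## 2. Preliminaries

### 2.1. Problem Setting

Let $\mathcal G$ be a DAG on nodes $1,\dots,d$, numbered in a topological order. Its variables $\mathbf V=\mathbf X\cup\mathbf L$ are divided into observed and latent ones, and satisfy

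$$\mathsf V_v=\sum_{u\in Pa(v)}h_{u,v}\mathsf V_u+g_v .\tag{1}$$

In the nonstationary partially observed linear causal model (POLCM) of Dong et al., $h_{u,v}=h_{u,v}(\mathsf T,\delta_{u,v})$ and $g_v=g_v(\mathsf T,\epsilon_v)$. Here $\mathsf T$ is the domain index, and the inputs $\delta,\epsilon$ are independent of each other and of $\mathsf T$.

To treat coefficients and noises alike, add a node $0$ and a *noise arc* $0\to v$ for every $v$. The set $\mathcal A$ of *arcs* consists of the noise arcs and the edges of $\mathcal G$. The *weight* $\xi_p$ of an arc $p$ is $g_v$ if $p$ is $0\to v$, and $h_{u,v}$ if $p$ is the edge $u\to v$.

**Definition 1** (Dependence pattern). A *pattern* is a symmetric relation $\sim$ on $\mathcal A$ such that every noise arc is related to itself and $p\sim q$ implies $p\sim p$. An arc $p$ is *random* if $p\sim p$.

**Definition 2** (Nonstationary POLCMs with pattern $\sim$). The variables follow (1), and conditionally on $\mathsf T$:

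1. two sets of arcs have independent weight vectors whenever no arc of one is related to an arc of the other;
2. the product of the weights along every directed path of arcs is square integrable;
3. the covariance matrix $\Sigma$ of $\mathbf V$ is positive definite.

The sets in item 1 may overlap, so an arc that is not random has a constant weight within each domain. The means of the weights are unrestricted. The model of Dong et al. has the *independent pattern*, in which $p\sim q$ exactly when $p=q$. If the functions $h,g$ also take shared random inputs, we relate two arcs whenever they share an input.

Our necessity and completeness proofs use only the following *Gaussian family*. The weights are $\xi\sim N(\mu,\Gamma)$, where $\Gamma_{pq}=0$ unless $p\sim q$, and $\Gamma_{pp}>\sum_{q\ne p}|\Gamma_{pq}|$ for every random $p$. The free parameters fill a nonempty open set. Item 3 holds because the noises have a positive definite covariance given the coefficients. With independent standard normal variables $Z$, suitable signs and suitable constants $s_p$, we can write

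$$\xi_p=\mu_p+s_pZ_p+\sum_{q\ne p}\pm|\Gamma_{pq}|^{1/2}Z_{\{p,q\}}.\tag{2}$$

Our results therefore also hold if dependence is required to arise from independent shared inputs.

### 2.2. Notations and Paper Organization

We write $Fa(v)=Pa(v)\cup\{v\}$ and $Fa(K)=\bigcup_{v\in K}Fa(v)$, always with respect to $\mathcal G$. An arc $p$ has tail $\mathrm{tl}(p)$ and head $\mathrm{hd}(p)$. We write $p\preceq q$ if $p=q$ or some directed path of arcs uses $p$ before $q$.

For distinct nodes $a,b\notin C$, put

$$\Delta(a,b\mid C)=\det\Sigma_{\{a\}\cup C,\{b\}\cup C}.$$

This minor is zero exactly when the partial correlation of $\mathsf V_a$ and $\mathsf V_b$ given $\mathbf V_C$ is zero. In a mixed graph, $a$ and $b$ are *m-connected* given $C$ if some path between them has all noncolliders outside $C$ and all colliders in $C$ or ancestral to $C$. Otherwise they are *m-separated*.

Section 3 characterizes the constraints. Section 4 draws consequences for discovery and for pooled data, and Section 5 gives examples. All proofs are in Appendix A.

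## 3. Distributional Information under Dependent Mechanisms

### 3.1. Constraints in the Homogeneous and Independent Cases

**Definition 3** (Covariance sets). For an acyclic mixed graph $\mathcal H$, let $\Theta(\mathcal H)$ be the set of $\mathbf X$-blocks of the matrices

$$(I-F)^{-\top}\Omega(I-F)^{-1}.$$

Here $F$ is supported on the directed edges, and $\Omega$ is positive definite with off-diagonal support on the bidirected edges. Let $\Phi(\mathcal G,\sim)$ be the set of matrices $\mathrm{Cov}(\mathbf X\mid\mathsf T=t)$ attainable under Definition 2.

The set $\Phi$ does not depend on $t$, so we suppress the conditioning. Constant coefficients and independent noises give $\Theta(\mathcal G)\subseteq\Phi(\mathcal G,\sim)$. Theorem 1 of Dong et al. asserts equality for the independent pattern. Their formula uses second moments, which are covariances in their model when the noises are centered.

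Their proof passes through their Lemma 9, which replaces each coefficient by its mean while keeping the noise variances. That lemma is incorrect as stated, because the two sides of a trek can share an edge. For $\mathsf V_2=h\mathsf V_1+g_2$, it omits $\mathrm{Var}(h)\,\mathbb E[\mathsf V_1^2]$ from the variance of $\mathsf V_2$. Their theorem is nevertheless true, and our proofs do not use the lemma.

Once some weights are dependent, even the independent ones can affect the constraints.

**Example 1.** Let $\mathcal G$ be $1\to2\to3\to4$ together with $1\to4$, and let $g_1$ and $h_{3,4}$ be dependent. Take independent $g_1\sim N(1,1)$ and $g_2,g_3,g_4,h_{1,2}\sim N(0,1)$. Set $h_{2,3}=1$, $h_{1,4}=0$ and $h_{3,4}=g_1-1$. Then $\mathsf V_1$ is uncorrelated with the other variables, and

$$\Sigma_{23}=3,\qquad\Sigma_{33}=4,\qquad\Sigma_{24}=\Sigma_{34}=2.$$

The partial covariance of $\mathsf V_2,\mathsf V_4$ given $\mathsf V_1,\mathsf V_3$ is $1/2$, whereas it vanishes on $\Theta(\mathcal G)$. Yet if $h_{1,2}$ and $h_{2,3}$ are constant, Theorem 1 shows that no dependence between $g_1$ and $h_{3,4}$ can violate a covariance constraint.

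### 3.2. Constraints Implied by Structure under Dependence

**Definition 4** (Links and nested patterns). Two arcs $p,q$ are *coupled* if there are arcs $p',q'$ with

$$p\sim q'\preceq q\qquad\text{and}\qquad q\sim p'\preceq p .$$

Two distinct nodes are *linked* if they are the heads of coupled arcs. The mixed graph $\mathcal G^\circ$ is $\mathcal G$ with a bidirected edge added for each link. Let $K_v$ consist of $v$ and all nodes joined to $v$ by a sequence of links within $\{1,\dots,v\}$. The pattern is *nested* if

$$Fa(K_v)\subseteq Fa(v)\quad\text{for every }v.$$

Informally, two summands in (1) are coupled when the weight of each may depend on the other summand. Related arcs are always coupled. A transitive closure and a Boolean matrix product find all links, so nestedness can be checked in time $O(|\mathcal A|^3)$.

A *clean indicator* of a latent variable is an observed child that has no other parent, has no children, and whose two arcs are related to no arc with a different head.

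**Theorem 1** (Exact Condition for Equivalence of Covariance Sets). *For every DAG $\mathcal G$ and every pattern $\sim$, the following are equivalent.*

*(a) $\Phi(\mathcal G,\sim)=\Theta(\mathcal G)$ for every choice of observed variables.*

*(b) $\Phi(\mathcal G,\sim)=\Theta(\mathcal G)$ when all variables are observed.*

*(c) The pattern is nested.*

*Moreover, fix an observed set in which every latent variable has two clean indicators. Then equality for that observed set alone is equivalent to (c).*

In particular, nestedness does not depend on the chosen topological order.

**Corollary 2** (Equality and Inequality Constraints). *For a nested pattern, $\Phi(\mathcal G,\sim)$ and $\Theta(\mathcal G)$ satisfy the same equality and inequality constraints. Every pattern in which related arcs have the same head is nested.*

The second statement includes the independent pattern. It also allows arbitrary dependence between the coefficients and the noise of one equation, which already refutes the conjecture. That special case is elementary. The main content of Theorem 1 concerns dependence between different equations.

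### 3.3. Vanishing Partial Correlations and Their Graphical Implication

When a pattern is not nested, the links determine exactly which partial correlations still vanish.

**Theorem 3** (Partial Correlation and M-separation). *Let $a,b\notin C$ be distinct nodes. If $C$ m-separates them in $\mathcal G^\circ$, then $\Delta(a,b\mid C)=0$ in every model of Definition 2. Otherwise $\Delta(a,b\mid C)\ne0$ for Lebesgue-almost every member of the Gaussian family.*

This theorem is different from a criterion for conditional independence. In Example 1, $\mathsf V_2$ and $\mathsf V_4$ are independent given $\mathsf V_1,\mathsf V_3$, although their partial correlation is nonzero.

### 3.4. Rank Constraints and Other Equality Constraints

Bidirected edges alone do not account for ranks, because dependent coefficients along a path also create directed shortcuts.

**Definition 5** (Words and the induced graph). Let $u,v\ge1$.

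- A *path word* from $u$ to $v$ lists the arcs of a directed path of positive length from $u$ to $v$.
- A *trek word* from $u$ to $v$ lists a directed path from $0$ to $u$ backwards, followed by a directed path from $0$ to $v$.

Between consecutive letters lies a *gap*, located at the node where they meet. The gap at $0$ is the *center*. A pair of positions *covers* the gaps between them. A sequence of arcs is *unsplittable* if each gap is covered by a pair of positions whose letters are related.

The *induced graph* $\mathcal G^*$ has $u\to v$ if some path word from $u$ to $v$ is unsplittable. For $u\ne v$, it has $u\leftrightarrow v$ if some trek word from $u$ to $v$ is unsplittable.

A single arc has no gaps, so $\mathcal G^*$ contains $\mathcal G$. Call the pattern *direct* if both of the following hold:

- for each edge $u\to v$ of $\mathcal G^*$ absent from $\mathcal G$, some path word from $u$ to $v$ has related first and last letters;
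- for each edge $u\leftrightarrow v$ of $\mathcal G^*$, the noise arcs of $u$ and $v$ are related.

**Theorem 4** (Homogeneous Representation). *For every pattern and every observed set,*

$$\Theta(\mathcal G)\subseteq\Phi(\mathcal G,\sim)\subseteq\Theta(\mathcal G^*).$$

*If the pattern is direct, then $\Phi(\mathcal G,\sim)$, its Gaussian subfamily and $\Theta(\mathcal G^*)$ satisfy exactly the same polynomial equations.*

A trek in a mixed graph is a pair of directed paths, possibly of length zero, starting at one node or at the two ends of a bidirected edge. A pair $(\mathbf C_A,\mathbf C_B)$ *t-separates* $\mathbf A$ from $\mathbf B$ if every trek between them meets $\mathbf C_A$ on its side ending in $\mathbf A$, or $\mathbf C_B$ on its side ending in $\mathbf B$.

**Corollary 5** (Rank and T-separation). *Every model of Definition 2 satisfies*

$$\operatorname{rank}\Sigma_{\mathbf A,\mathbf B}\le\min\{|\mathbf C_A|+|\mathbf C_B|:(\mathbf C_A,\mathbf C_B)\text{ t-separates }\mathbf A\text{ from }\mathbf B\text{ in }\mathcal G^*\}.$$

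*For a direct pattern, equality holds for almost every member of the Gaussian family.*

## 4. Causal Discovery without Independent Mechanisms or Domain Labels

### 4.1. Identification within a Domain

For a nested pattern, every population covariance matrix is also produced by a homogeneous model on $\mathcal G$. Covariance-based methods therefore keep their population guarantees, under the same graphical and faithfulness assumptions.

For any pattern, suppose that the vanishing partial correlations are exactly those entailed by Theorem 3. This holds generically in the Gaussian family. FCI with a partial correlation oracle then returns the partial ancestral graph of $\mathcal G^\circ$ over $\mathbf X$ (Zhang, 2008). Its statements about ancestry are true in $\mathcal G$, since the two graphs have the same directed edges.

### 4.2. Identification from Pooled Data

Return to the model of Dong et al., with $\mathsf T$ now unobserved. Let $S$ be the set of nodes whose equations may involve $\mathsf T$. Among the edges with heads outside $S$, let $E_\delta$ be those that carry a private input $\delta$. The others have constant coefficients.

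Let $\Psi$ be the set of unconditional covariance matrices of $\mathbf X$. We impose items 2 and 3 of Definition 2 unconditionally and place no bound on the number of domains. For $u,v\in S$, call $y\notin S$ a *relay from $u$ to $v$* if a directed path from $u$ to $v$ enters $y$ through an edge of $E_\delta$.

Form $\mathcal G^S$ from $\mathcal G$ by adding:

- $u\leftrightarrow v$ for all distinct $u,v\in S$;
- $x\to v$ whenever $x\in Pa(u)$ and $u\in S$ is a proper ancestor of $v\in S$.

**Theorem 6** (Constraints on Pooled Data).

*(i) $\Psi=\Theta(\mathcal G)$ for every observed set if and only if, for all $u<v$ in $S$, we have $Fa(u)\subseteq Fa(v)$ and $Fa(y)\subseteq Fa(v)$ for every relay $y$ from $u$ to $v$.*

*(ii) Suppose there are no relays. Then $\Psi\subseteq\Theta(\mathcal G^S)$, and the two sets satisfy the same polynomial equations. If $\mathcal G^S$ also has no new directed edge, then $\Psi=\Theta(\mathcal G^S)$.*

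There are no relays when coefficients vary only across domains. In that case, t-separation in $\mathcal G^S$ gives all rank constraints of the pooled data, for every DAG and every $S$.

## 5. Worked Examples

**Example 2** (Harmless dependences can combine to break a constraint). Let roots $1,2$ both be parents of $3$ and $4$. Relating only $g_1$ to $h_{2,3}$ gives a nested pattern, and so does relating only $g_2$ to $h_{1,4}$. Together, these relations link the nonadjacent nodes $3$ and $4$. Indeed, with standard normal noises they allow $\mathsf V_j=\mathsf V_1\mathsf V_2+g_j$ for $j=3,4$. The partial covariance of these two variables given their parents is $1$.

**Example 3** (Pooling). Let one latent variable have four indicators, of which the first two change across domains, as in Example 1 of Dong et al. By Theorem 6(ii), the pooled covariance set is exactly the one-factor model with one correlated pair of errors. Thus $\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}$ survives pooling.

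In contrast, take $a_1,a_2\to u\to v$ and $S=\{u,v\}$. An additive confounder of $u$ and $v$ leaves $\Sigma_{\{a_1,a_2\},\{u,v\}}$ with rank at most one. Pooling adds the edges $a_i\to v$ and permits rank two.

**Example 4** (Directness cannot simply be dropped). Take $a_1,a_2\to x\to y\to z\to b_1,b_2$. Relate each $h_{a_i,x}$ to $h_{y,z}$, and $h_{x,y}$ to each $h_{z,b_j}$. Then $\mathcal G^*$ contains all four edges $a_i\to b_j$. However, the matrix with entries

$$\Sigma_{a_ib_j}=\mathrm{Var}(g_{a_i})\,\mathbb E[h_{a_i,x}h_{y,z}]\,\mathbb E[h_{x,y}h_{z,b_j}]$$

has rank at most one.

## 6. Related Work

**Covariance constraints:** The closest result is Theorem 1 of Dong et al. (2026). Trek separation is due to Sullivant et al. (2010). Spirtes (2013) extended it to models that are linear and acyclic below the separating sets. The form of our nestedness condition follows the ordered local Markov property of Richardson (2003). Our contribution is to identify the graph to which it should be applied, and to prove that this graph is both sound and complete.

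**Heterogeneous data and mixtures:** Huang et al. (2020) use an observed domain index in conditional independence tests. Saeed et al. (2020) describe conditional independence in mixtures of DAGs. The edges added in $\mathcal G^S$ match the first two steps of the marginal ancestral graph construction they use. Mazaheri et al. (2023) study ranks of probability tables in discrete mixtures. These works do not characterize covariance sets.

**Random coefficients:** Kenny et al. (2003) observed that the covariance of two random slopes contributes to a mediated effect. Heckman and Vytlacil (1998) studied instrumental variables with correlated random coefficients. Our factorization uses Boolean cumulants (Speicher and Woroudi, 1997). The idea of summing over irreducible segments is familiar from the Dyson and Bethe–Salpeter equations for random media (Frisch, 1968).

## 7. Conclusion

Dependent mechanisms preserve the homogeneous covariance set for all observed sets exactly when their pattern is nested. For other patterns, two explicit mixed graphs describe constraints that remain available for causal discovery.

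## References

- Dong, X., Dai, H., Ng, I., Spirtes, P., and Zhang, K. (2026). Identifying partially observed causal models from heterogeneous/nonstationary data. *ICML*.
- Dong, X., et al. (2024). A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*.
- Drton, M. (2018). Algebraic problems in structural equation modeling. arXiv:1612.05994.
- Frisch, U. (1968). Wave propagation in random media. *Probabilistic Methods in Applied Mathematics*, 1.
- Heckman, J., and Vytlacil, E. (1998). Instrumental variables methods for the correlated random coefficient model. *Journal of Human Resources*, 33.
- Huang, B., et al. (2020). Causal discovery from heterogeneous/nonstationary data. *JMLR*, 21.
- Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12.
- Kenny, D., Korchmaros, J., and Bolger, N. (2003). Lower level mediation in multilevel models. *Psychological Methods*, 8.
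- Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2023). Causal discovery in mixtures of populations. arXiv:2311.07454.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30.
- Saeed, B., Panigrahi, S., and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.
- Silva, R., Scheines, R., Glymour, C., and Spirtes, P. (2006). Learning the structure of linear latent variable models. *JMLR*, 7.
- Speicher, R., and Woroudi, R. (1997). Boolean convolution. *Fields Institute Communications*, 12.
- Spirtes, P. (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. *UAI*.
- Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38.
- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172.

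# Appendix

## A. Proofs

### A.1. Proof of Theorem 1

We first prove four lemmas. Lemmas 7–9 give sufficiency, and Lemma 10 gives necessity.

**Lemma 7** (Factorization). *Every model of Definition 2 satisfies $\Sigma=(I-F)^{-\top}\Omega(I-F)^{-1}$ for some pair $(F,\Omega)$ supported on $\mathcal G^*$, with $\Omega$ positive definite.*

*Proof.* For a sequence $w$ of arcs, let $\xi^w$ be the product of its weights. For a set $J$ of gaps, let $w/J$ be the list of segments obtained by cutting at $J$. For a word $w$, define

$$m_J(w)=\prod_{w'\in w/J}\mathbb E[\xi^{w'}],\qquad\beta(w)=\sum_J(-1)^{|J|}m_J(w).$$

Each segment is a directed path, read in either direction, or a trek word. Thus the expectations exist by the Cauchy–Schwarz inequality. The Boolean cumulant $\beta$ is unchanged by reversal.

Expanding the product gives

$$\prod_{w'\in w/J}\beta(w')=\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}m_{J'}(w).$$

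By inclusion–exclusion,

$$m_J(w)=\sum_{J'\supseteq J}\ \prod_{w'\in w/J'}\beta(w').\tag{3}$$

Suppose a gap $i$ is covered by no related pair. The weights on its two sides are independent, so $m_J(w)=m_{J\cup\{i\}}(w)$ for every $J$. The terms defining $\beta(w)$ then cancel in pairs. Hence $\beta(w)=0$ unless $w$ is unsplittable.

Let $F_{uv}$ be the sum of $\beta$ over path words from $u$ to $v$. Let $\Omega_{uv}$ be the sum over trek words from $u$ to $v$. These matrices have the required supports.

Solving (1) gives $\mathsf V_v=\sum_P\xi^P$, summed over directed paths from $0$ to $v$. If $w$ is the trek word formed from $P,Q$ and $c$ is its center, then (3) gives

$$\mathrm{Cov}(\xi^P,\xi^Q)=m_\emptyset(w)-m_{\{c\}}(w)=\sum_{J\not\ni c}\ \prod_{w'\in w/J}\beta(w').$$

A cut that avoids the center leaves one central trek word, from some $u'$ to some $v'$. It also leaves a sequence of path words from $u'$ to $u$ and one from $v'$ to $v$, either of which may be empty. This correspondence is bijective. Summing over $P,Q$ yields

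$$\Sigma=\Big(\sum_{j\ge0}F^j\Big)^{\top}\Omega\Big(\sum_{j\ge0}F^j\Big).$$

The matrix $F$ is strictly triangular, so this is the asserted factorization. Finally, $\Omega$ is congruent to $\Sigma$ and hence positive definite. ∎

**Lemma 8** (Unsplittable words give links). *If a path word ending at $v$ is unsplittable, the head of its first letter is joined to $v$ by links. If a trek word from $u$ to $v$ is unsplittable, then $u$ is joined to $v$ by links. In both cases the sequence of links may be empty and uses only nodes on the word.*

*Proof.* Consider an unsplittable directed path of arcs $p_1,\dots,p_k$, possibly starting at $0$. We claim that the head of every random $p_l$ is joined to $\mathrm{hd}(p_k)$ by links among nodes of the path.

Use downward induction on $l$. The case $l=k$ is trivial. If $l<k$, the gap after $p_l$ is covered by a pair $p_i\sim p_j$ with $i\le l<j$. Then

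$$p_l\sim p_l\preceq p_j\qquad\text{and}\qquad p_j\sim p_i\preceq p_l.$$

So $p_l$ is coupled to the later random arc $p_j$, and the claim follows. If $k\ge2$, then $p_1$ is random because the first gap is covered. This proves the statement for path words.

Now let an unsplittable trek word be formed from $P,Q$. Cut $P$ at every gap not covered by a related pair within $P$, and let $P^+$ be the segment ending at $u$. No related pair within $P$ crosses a cut, so $P^+$ is unsplittable. Define $Q^+$ in the same way.

The gap separating $P^+$ from the rest of the trek word is covered. By construction, the covering pair does not lie within $P$. Hence some $p\in P^+$ is related to some $q'\in Q$. Likewise, some $q\in Q^+$ is related to some $p'\in P$. All four arcs are random. There are three cases.

- If $q'\in Q^+$, then $p$ and $q'$ are coupled.
- If $p'\in P^+$, then $p'$ and $q$ are coupled.
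- Otherwise $q'\preceq q$ and $p'\preceq p$, so $p$ and $q$ are coupled.

In each case a random arc of $P^+$ is coupled to a random arc of $Q^+$. Their heads are equal or linked. Applying the claim to $P^+$ and $Q^+$ finishes the proof. ∎

A *district* of a node set $W$ is a connected component of the links within $W$.

**Lemma 9** (Support of the precision matrix). *Let $W$ contain all its ancestors in $\mathcal G$. Then $((\Sigma_{W,W})^{-1})_{ab}=0$ unless $a,b\in Fa(K)$ for some district $K$ of $W$.*

*Proof.* Since $F_{uv}\ne0$ only if $u$ is an ancestor of $v$, Lemma 7 restricts to $W$. Therefore

$$(\Sigma_{W,W})^{-1}=(I-F_{W,W})(\Omega_{W,W})^{-1}(I-F_{W,W})^\top .$$

A word with both ends in $W$ visits only $W\cup\{0\}$. By Lemma 8, $\Omega_{W,W}$ is block diagonal along the districts. The same lemma shows that, for $v$ in a district $K$, column $v$ of $I-F_{W,W}$ is supported on $Fa(K)$. The assertion follows. ∎

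**Lemma 10** (No cancellation). *If $a,b$ are m-connected given $C$ in $\mathcal G^\circ$, then $\Delta(a,b\mid C)$ is a nonzero polynomial in the parameters of the Gaussian family.*

*Proof.* Put $O=\{a,b\}\cup C$. We expand an entry of $(\Sigma_{O,O})^{-1}$ and find a monomial all of whose occurrences have the same sign.

*Step 1: the expansion.* A *diagram* is a word with a partial matching of its positions in which matched letters are related. Its *value* is the product of $\Gamma_{pq}$ over matched pairs and $\mu_p$ over unmatched letters. Isserlis' formula (Isserlis, 1918) says that $\mathbb E[\xi^w]$ is the sum of the values of all diagrams on $w$. Hence $\Sigma_{uv}$ is the sum over trek diagrams from $u$ to $v$ in which a matched pair covers the center. In particular, it is a polynomial.

Set $\Gamma_{pp}=1$ for every noise arc $p$, and regard the other parameters as indeterminates. It suffices to show that $\Delta$ remains nonzero after this substitution. The *size* of a monomial is its degree in the indeterminates other than the means of noise arcs.

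A *piece* is a diagram with both ends in $O$ in which matched pairs cover every gap at a node of $O$, and also the center if there is one. A piece is *trivial* if it consists of two matched copies of one noise arc. Trivial pieces have value $1$. Every other piece contains an edge of $\mathcal G$ or a matched pair of distinct noise arcs, so its value has positive size.

Cut each diagram contributing to $\Sigma_{O,O}$ at all gaps at nodes of $O$ that no matched pair covers. As in Lemma 7, this gives

$$\Sigma_{O,O}=(I-R)^{-\top}(I+N)(I-R)^{-1},$$

where $R$ sums the path pieces and $N$ sums the nontrivial trek pieces. Neither has a constant term. In formal power series,

$$(\Sigma_{O,O})^{-1}=(I-R)\sum_{j\ge0}(-N)^j\,(I-R)^\top .\tag{4}$$

The $(a,b)$ entry of (4) is a sum over *chains*. A chain has nodes $a=z_0,z_1,\dots,z_k=b$ in $O$, with a nontrivial trek piece between each consecutive pair. The first piece may instead be a path piece from $a$ to $z_1$. The last may instead be a path piece from $b$ to $z_{k-1}$. We call $z_1,\dots,z_{k-1}$ the *junctions*. The value of a chain is the product of the values of its pieces, and it enters (4) with sign $(-1)^k$. There are finitely many chains of each size.

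*Step 2: a chain exists.* We first show that every link $u\leftrightarrow v$ has a trek diagram from $u$ to $v$ in which matched pairs cover all gaps. Let $p,q,p',q'$ be as in Definition 4, with $\mathrm{hd}(p)=u$ and $\mathrm{hd}(q)=v$.

If $p\sim q$, take paths from $0$ ending in $p$ and in $q$, and match the two outermost letters. Otherwise $p'\ne p$ and $q'\ne q$. Take a path from $0$ through $p'$ ending in $p$, and one through $q'$ ending in $q$. Match $p$ with $q'$ and $p'$ with $q$. Both pairs cross the center and each includes one outermost letter, so together they cover all gaps.

Now take an m-connecting path. At each collider outside $C$, insert a shortest directed path to $C$ followed by its reverse. The resulting walk has all colliders in $C$ and all noncolliders outside $C$. Pass to a subwalk from $a$ to $b$ whose interior avoids both, and split it at its colliders. The interior nodes of each segment lie outside $O$.

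Each segment has one of three forms.

- It is a directed path, necessarily starting at $a$ or $b$. Leave its letters unmatched.
- It consists of two directed paths of positive length from a node $y$. Insert two matched copies of $0\to y$ between them.
- It consists of two directed paths, possibly of length zero, from the ends of a link. Insert the diagram just constructed between them.

In each case we obtain a nontrivial piece, and these pieces form a chain.

*Step 3: an extremal chain.* Among chains of minimum size, choose one with the largest number $k$ of pieces. All its junctions lie in $C$. Indeed, at a junction equal to $a$ we could delete the preceding pieces, and at one equal to $b$ the following pieces. Either deletion would reduce the size.

Call a trek piece *closed at $y$* if its two central letters are copies of $0\to y$ matched to each other. Suppose a piece of our chain is closed at $y\in C$. Since it is nontrivial, it has a gap at $y$ next to the central pair. Some matched pair covers that gap. That pair uses neither central position, so it covers the center as well.

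We may therefore unmatch the two central letters and still have a piece. This multiplies the value by $\mu_{0\to y}^2$, and changes neither the size nor $k$. After repeating this operation, no piece is closed at a node of $C$. Let $M$ be the value of the resulting chain.

*Step 4: every chain of value $M$ has $k$ pieces.* For any chain, let $n_p$ count the occurrences of the arc $p$, omitting the central letters of closed pieces. The value of the chain determines every $n_p$: a factor $\mu_p$ records one occurrence of $p$, and a factor $\Gamma_{pq}$ records one each of $p$ and $q$.

For $y\in C$, let $c_y$ count the pieces closed at $y$, and let $j_y$ count the junctions equal to $y$. Then

$$\sum_{\mathrm{hd}(p)=y}n_p-\sum_{\mathrm{tl}(p)=y}n_p=2j_y-2c_y.\tag{5}$$

To see this, note that each gap at $y$ contributes one incoming and one outgoing letter. Each junction at $y$ contributes two incoming letters, because path pieces start only at $a$ or $b$. Each piece closed at $y$ has two omitted incoming letters.

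Consider any chain of value $M$, with counts $k',j'_y,c'_y$. Our chosen chain has $c_y=0$ on $C$, so (5) gives $j'_y\ge j'_y-c'_y=j_y$. Hence

$$k'-1\ge\sum_{y\in C}j'_y\ge\sum_{y\in C}j_y=k-1.$$

This chain also has minimum size, so $k'\le k$. Thus $k'=k$.

All occurrences of $M$ in the $(a,b)$ entry of (4) have the same sign, so that entry is nonzero. Finally,

$$\Delta(a,b\mid C)=\pm\det(\Sigma_{O,O})\,((\Sigma_{O,O})^{-1})_{ab},$$

and $\det\Sigma_{O,O}$ has constant term $1$. Therefore $\Delta(a,b\mid C)\ne0$. ∎

We now prove Theorem 1.

**(c) implies (a).** Fix $v$ and apply Lemma 9 to $W=\{1,\dots,v\}$. Since $v$ has no child in $W$, the only district $K$ with $v\in Fa(K)$ is $K_v$. Thus row $v$ of $(\Sigma_{W,W})^{-1}$ is supported on $Fa(K_v)\subseteq Fa(v)$.

The least squares regression of $\mathsf V_v$ on its predecessors, with an intercept, therefore uses only its parents. The residuals of these successive regressions are uncorrelated and have positive variances. They give a homogeneous model on $\mathcal G$ with covariance $\Sigma$. Restricting to any observed set gives $\Phi(\mathcal G,\sim)\subseteq\Theta(\mathcal G)$, and the reverse inclusion always holds.

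**(a) implies (b).** This is immediate.

**(b) implies (c).** Suppose that $x\in Fa(K_v)\setminus Fa(v)$, and put $C=Fa(K_v)\setminus\{x,v\}$. All nodes of $C\cup\{x\}$ precede $v$, and $C$ contains $Pa(v)$. Hence $\Delta(x,v\mid C)$ vanishes in every homogeneous model on $\mathcal G$.

In $\mathcal G^\circ$ there is a path

$$x\leftrightarrow\cdots\leftrightarrow v\qquad\text{or}\qquad x\to u\leftrightarrow\cdots\leftrightarrow v$$

whose interior lies in $K_v$. Its interior nodes are colliders in $C$. By Lemma 10, some member of the Gaussian family has $\Delta(x,v\mid C)\ne0$, so (b) fails.

**Clean indicators.** Sufficiency follows from (a). For necessity, keep $x,v,C$ as above.

A clean indicator $z$ has no links. Indeed, suppose $\mathrm{hd}(p)=z$ and $p\sim q'\preceq q$. Then $\mathrm{hd}(q')=z$, and $q=q'$ because $z$ has no children. Since $K_v\ne\{v\}$, every node of $Fa(K_v)$ has a link or a child. Thus none of these nodes is a clean indicator.

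The two weights of a clean indicator $z$ of $l$ are jointly independent of all other weights. Consequently,

$$\Sigma_{zy}=\mathbb E[h_{l,z}]\,\Sigma_{ly}\qquad\text{for every }y\ne z.$$

In $\Delta(x,v\mid C)$, replace each latent row index by its first clean indicator, and each latent column index by its second. The resulting minor involves only observed variables. By the last identity, it equals $\Delta(x,v\mid C)$ times a product of mean coefficients. It vanishes on $\Theta(\mathcal G)$ and is a nonzero polynomial on the Gaussian family. Thus the two observed covariance sets differ. ∎

### A.2. Proof of Corollary 2

Equal sets satisfy the same constraints, which gives the first statement. Suppose that related arcs always have the same head. Then $p\sim q'\preceq q$ implies $\mathrm{hd}(p)\le\mathrm{hd}(q)$. For coupled arcs this holds in both directions, so their heads coincide. There are no links, and $K_v=\{v\}$ for every $v$. ∎

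### A.3. Proof of Theorem 3

Let $W$ consist of $\{a,b\}\cup C$ and its ancestors. Form an undirected graph on $W$ by joining two nodes whenever $\mathcal G^\circ$ has a path between them within $W$ whose interior nodes are all colliders. Richardson (2003) proved that $C$ m-separates $a,b$ if and only if it separates them in this undirected graph.

For each district $K$ of $W$, the set $Fa(K)$ is a clique of this graph. Under m-separation, Lemma 9 therefore makes the $(W\setminus C)$-block of $(\Sigma_{W,W})^{-1}$ block diagonal, with $a,b$ in different blocks. The inverse of that block is the partial covariance matrix given $C$. Hence $\Delta(a,b\mid C)=0$.

Under m-connection, Lemma 10 applies, and the zero set of a nonzero polynomial has measure zero. ∎

### A.4. Proof of Theorem 4

The first inclusion was noted in Section 3.1, and the second is Lemma 7. Assume now that the pattern is direct.

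For Gaussian weights, $\beta(w)$ is the sum of the values of the diagrams on $w$ in which matched pairs cover every gap. Indeed, cutting a diagram at its uncovered gaps shows that these sums satisfy (3) with $J=\emptyset$. That identity determines $\beta$ by induction on word length.

Thus Lemma 7 defines a polynomial map $\psi:(\mu,\Gamma)\mapsto(F,\Omega)$. Its values lie in the vector space $\mathcal E$ of pairs supported on $\mathcal G^*$ with $\Omega$ symmetric. We compute its differential at the point where $\Gamma=0$ and every $\mu_p=1$.

1. Let $p,q$ be related noise arcs, possibly equal. Varying $\Gamma_{pq}$ changes only the corresponding symmetric entry of $\Omega$, with derivative one. By directness, this gives all directions of $\Omega$.
2. Let $p$ be an edge of $\mathcal G$. Varying $\mu_p$ changes only the corresponding entry of $F$, with derivative one.
3. Let $u\to v$ be a new edge of $\mathcal G^*$. Choose related first and last letters $p,q$ of a path word from $u$ to $v$. When $\Gamma_{pq}$ is the only nonzero covariance parameter, a path word with at least two letters contributes only if it starts with $p$ and ends with $q$. It then contributes $\Gamma_{pq}$. So the derivative of $F$ is a positive multiple of the unit matrix at $(u,v)$.

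These directions span $\mathcal E$. A maximal minor of the Jacobian is therefore a nonzero polynomial, and it is nonzero somewhere in the open parameter set of the Gaussian family. By the submersion theorem, the image of that family contains an open subset of $\mathcal E$.

Let a polynomial $f$ vanish on the observed covariances of the Gaussian family. Its composition with the polynomial map

$$(F,\Omega)\longmapsto\big[(I-F)^{-\top}\Omega(I-F)^{-1}\big]_{\mathbf X,\mathbf X}$$

vanishes on an open subset of $\mathcal E$, and hence identically. Thus $f$ vanishes on $\Theta(\mathcal G^*)$. The inclusions give the remaining implications. ∎

### A.5. Proof of Corollary 5

The trek separation theorem states that, over the covariance matrices of an acyclic mixed graph, the maximum rank of $\Sigma_{\mathbf A,\mathbf B}$ equals the minimum total size of a t-separating pair (Sullivant et al., 2010; see also Drton, 2018). Apply Theorem 4 with all variables observed. Its inclusion gives the bound. For a direct pattern, a minor that is not identically zero on $\Theta(\mathcal G^*)$ is a nonzero polynomial on the Gaussian family. This gives equality almost everywhere. ∎

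### A.6. Proof of Theorem 6

Define $\sim_S$ by relating all arcs with heads in $S$ to each other and to themselves. Also relate every noise arc and every edge of $E_\delta$ to itself. Two sets of arcs with no related pair have weights that depend on disjoint subsets of the independent inputs $\mathsf T,\delta,\epsilon$. Treating the pooled population as one domain gives

$$\Theta(\mathcal G)\subseteq\Psi\subseteq\Phi(\mathcal G,\sim_S).$$

The set $\Psi$ contains the covariances of the Gaussian family: in (2), let $\mathsf T$ collect the shared variables $Z_{\{p,q\}}$. Finitely many domains suffice. Words have at most $2d$ letters, so we may replace each shared variable by a finitely supported one with the same first $2d$ moments, using Gauss–Hermite quadrature. The proofs of Theorems 1 and 4 therefore apply with $\Psi$ in place of $\Phi$.

We next find the links. All pairs in $S$ are linked. Suppose that $p,q$ are coupled, have different heads, and $y=\mathrm{hd}(p)\notin S$. Since $p$ is related only to itself, it is random and $p\preceq q$. We also have $q\sim p'\preceq p$ for some $p'$, and $p'\ne q$ by acyclicity. So $p'$ and $q$ have heads in $S$. It follows that $p'\ne p$, that $p\in E_\delta$, and that $y$ is a relay from $\mathrm{hd}(p')$ to $\mathrm{hd}(q)$.

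Conversely, let $y$ be a relay from $u$ to $v$. On a witnessing path, let $p$ enter $y$ and let $q$ enter $v$. Then

$$p\sim_S p\preceq q\qquad\text{and}\qquad q\sim_S(0\to u)\preceq p,$$

so $y$ and $v$ are linked.

**(i)** If $\sim_S$ is nested, the stated inclusions hold, since the nodes $u$ and $y$ in question belong to $K_v$. Conversely, assume these inclusions. A node $v\notin S$ is linked only to later nodes, so $K_v=\{v\}$. For $v\in S$, each member of $K_v$ is either a node of $S$ that is at most $v$, or a relay to such a node. In both cases its family lies in $Fa(v)$. The pattern is therefore nested, and Theorem 1 proves (i).

**(ii)** Without relays, all links lie within $S$. By Lemma 8, the bidirected edges of $\mathcal G^*$ also lie within $S$. Every pair in $S$ occurs, because their noise arcs are related.

In an unsplittable path word with at least two letters, the first and last letters are each related to a different arc. Both therefore have heads in $S$. Conversely, every path word whose first and last letters have heads in $S$ is unsplittable. Hence $\mathcal G^*=\mathcal G^S$ and the pattern is direct. Theorem 4 gives the inclusion and the statement about polynomial equations.

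Finally, suppose that $\mathcal G^S$ has no new directed edge, and let $(F,\Omega)$ be any of its parameters. Use the constant coefficients $F$. Let $(g_v)_{v\in S}$ be a function of $\mathsf T$ with covariance $\Omega_{S,S}$, and give the other nodes independent noises with variances $\Omega_{vv}$. This shows that $\Theta(\mathcal G^S)\subseteq\Psi$. ∎

## B. Limitations

For a fixed observed set without clean indicators, nestedness is sufficient but need not be necessary. The necessity proofs use the freedom of the noises to have nonzero means. For patterns that are neither nested nor direct, we characterize the vanishing partial correlations but not all equality constraints, and Example 4 shows that $\mathcal G^*$ can miss some. We determine all inequality constraints only in the cases where equality of covariance sets is asserted. All results concern population covariances.
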